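# How Much Can Experience Reduce Experimentation in a Multi-Armed Bandit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Safronov (2014) showed that the prospect of becoming experienced lowers the cutoff below which an agent leaves a known arm for an untried one. In his model experience is a single exponential jump, and one Poisson prize reveals the arm. I generalize this result and find how large the effect can be. Payoffs are nonnegative, idle arms do not change, and the benchmark without experience receives the same information.

The cutoff of an agent who has no experience yet weakly falls for every process of experience and every information structure. Call experience *lasting* if, given the arm's type, its continuation payoff never drops below the initial one. Lasting experience lowers the cutoff by a factor of at most $e$, and by a factor of at most $2$ if it is also independent of the type and the signals. Both constants are the best possible, and no constant exists if experience need not be lasting. The same constants bound the loss of value in a bandit with any number of independent arms. For the original model I find the exact worst case over priors at all parameter values.

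## 1 Introduction

A person who tries a new occupation finds out whether it suits him, and he also gets better at it. These two returns conflict. Information pays off through the option to quit, while experience pays off only if he stays. A salesman who discovers after a year that his territory is poor must either keep a poor territory or give up a year of contacts.

Safronov (2014) formalized the conflict with two symmetric arms. Each arm delivers prizes at a Poisson rate, the first prize reveals their value, and at an independent exponential time experience multiplies the payoff by a constant. His main result (Theorem 1) says that an inexperienced agent who knows one arm uses a weakly lower cutoff for trying the other than he would without experience: $\theta_1^*\le\theta^*$. He conjectures that this survives gradual accumulation of experience and other information structures. The theorem does not say how far apart the cutoffs can be.

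This paper answers both questions for arms with nonnegative payoffs. Experience may be gradual, may enter payoffs in any way, and may depend on the unknown type. The benchmark has the same information, and a constant payoff that is equivalent to the original one when the type is known. Then $\theta_1^*\le\theta^*$ always holds. Once the benchmark is set up this way, the proof is short.

The main contribution is the reverse inequality. Suppose experience is lasting: given the type, a used arm is never worth less than a new one. Then

$$\theta^*/e\ \le\ \theta_1^*\ \le\ \theta^* .$$

If experience is also independent of the type and the signals, $e$ can be replaced by $2$. Neither constant can be improved. The bounds hold however large the gain from experience is and however late it comes, even if a novice earns nothing. I also find the best constants when the flow payoff never falls below a given share of its lifetime average.

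For the original model, with discount rate $r$, prize rate $\lambda$, experience rate $\mu$ and gain $m$, the ratio $\theta^*/\theta_1^*$ ranges over exactly

$$\Big[\,1,\ 1+\frac{m-1}{m}\cdot\frac{\mu}{r+\mu}\cdot\frac{\lambda}{r+\lambda+\mu}\Big)$$

as the prior varies.

**Literature Review.** The closest work is Safronov (2014). Besides the theorem above, it treats the "no news - bad news" arm and shows that the index is U-shaped in $\mu$ for two-point priors. A later version, Safronov (2016), reports the same sign and non-monotonicity, and adds collective experimentation and the order in which skills are learned. I know that version only from its abstract, so it may contain further cases of the sign result or of the U-shape. The abstract announces no bound on the size of the effect, and I know of none elsewhere.

Other models also combine learning and experience. Jovanovic and Nyarko (1996) show how expertise can lock an agent into a technology. Arlotto, Chick and Gans (2014) derive index policies for hiring workers who improve with tenure. Fryer and Harms (2018) prove indexability when the unused arm deteriorates.

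The proofs borrow several ideas. I use the index of Gittins (1979) and the value formula of Whittle (1980), in the continuous-time form of El Karoui and Karatzas (1994) and Bank and Küchler (2007). Conditioning on the type is an information relaxation in the spirit of Brown, Smith and Sun (2010). The random deadline in the bound $1/e$ resembles the rent-or-buy strategy of Karlin, Manasse, McGeoch and Owicki (1994). The passage from one arm to many follows the local approximation idea of Scully and Doval (2024) and Chawla, Christou, Harlev and Scully (2024).

Section 2 sets up the model. Part 3.1 compares the cutoffs, part 3.2 treats $I$ arms, and part 3.3 examines two information structures at the edge of the results. Section 4 concludes. The longer proofs are in the appendix.

## 2 Model

### 2.1 Model for one arm

Time is continuous, the discount rate is $r>0$, and switching is free. Arms are independent and change only while pulled, so $t$ denotes the time spent at an arm.

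An arm has a hidden type $\omega$. The agent's information is a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. An agent who also knows the type has information $\mathcal H_t=\mathcal F_t\vee\sigma(\omega)$. The arm pays a jointly measurable flow $R_t\ge0$. Lump-sum prizes are represented by their expected flow. Write

$$P(\tau)=\int_0^\tau re^{-rt}R_t\,dt,\qquad U(\tau)=1-e^{-r\tau},$$

and assume $EP(\infty)<\infty$.

A *rule* is a stopping time with countably many values in $(0,\infty]$. Its filtration is $(\mathcal F_t)$ unless stated otherwise. Every stopping time is a decreasing limit of rules. By dominated convergence, allowing all stopping times changes none of the suprema below.

The *quality* $\theta$ of the arm is its Gittins index when the type is known. That is, $\theta$ is the smallest function of $\omega$, up to null sets, such that

$$E[P(\tau)\mid\omega]\le\theta\,E[U(\tau)\mid\omega]\quad\text{for every rule $\tau$ of }(\mathcal H_t).\tag{1}$$

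I assume $0<E\theta<\infty$. The *benchmark* arm has the same information $(\mathcal F_t)$ and pays the constant flow $\theta$. With the type unknown, the indices of the arm and of its benchmark are

$$\theta_1^*=\sup_\tau\frac{EP(\tau)}{EU(\tau)},\qquad \theta^*=\sup_\tau\frac{E[\theta U(\tau)]}{EU(\tau)}.\tag{2}$$

These numbers are the cutoffs of the two-arm problem. Let arms $i,j$ be symmetric, and let the agent know the type of $i$ and have no experience at either arm. By the index theorem he starts with $j$ if $\theta_i<\theta_1^*$ and with $i$ if $\theta_i>\theta_1^*$. With benchmark arms the cutoff is $\theta^*$.

### 2.2 Kinds of experience

The continuation payoff from pulling forever, given the type, is

$$C_t=E\Big[\int_t^\infty re^{-r(s-t)}R_s\,ds\ \Big|\ \mathcal H_t\Big].$$

**Definition 1** *Let $\rho\in[0,1)$.*

1. *Experience is **lasting** if $C_t\ge C_0$ almost surely for every $t$.*
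2. *The arm has **floor** $\rho$ if $R_t\ge\rho\theta$ for all $t$.*
3. *Experience is **independent** if $R_t$ is a function of $t$, $\omega$ and an experience path $\xi$; the filtration $(\mathcal F_t)$ is generated by $\xi$ and a signal process; and $\xi$ is independent of the type and the signals jointly.*
4. *Experience is **proportional** with floor $\rho$ if $R_t=\theta M_t$ with $M_t\ge\rho$, where $Z_t=E[\int_t^\infty re^{-r(s-t)}M_s\,ds\mid\mathcal H_t]$ is $\mathcal F_t$-measurable and $Z_t\ge Z_0=1$.*

Every arm has floor $0$. Throughout, $\kappa=1-\rho$.

Any nondecreasing learning curve determined by the type is lasting. So is any ladder of skills with increasing payoffs and exponential steps that are not announced in advance, even if the rates depend on the type. Proportional experience is lasting by definition. It may affect the signals and be affected by them, provided the type does not help to forecast it given the observed history.

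**Lemma 1** *Experience is lasting if and only if $\theta=C_0$. In that case every rule satisfies*

$$EP(\tau)=E[\theta U(\tau)]-ED(\tau),\qquad D(\tau)=e^{-r\tau}(C_\tau-\theta)\ge0,\quad D(\infty)=0.\tag{3}$$

The proof is in the appendix. Thus with lasting experience, quality is the lifetime average payoff, and $D(\tau)$ is the value of the experience abandoned on quitting.

By the *original model* I mean that of Safronov (2014). Prizes of value $\omega\ge0$ arrive at rate $\lambda>0$, and the first one reveals $\omega$. At an observed independent exponential time of rate $\mu>0$, payoffs are multiplied by $m>1$. Put

$$z=\frac{r+m\mu}{r+\mu}.$$

Here experience is lasting, independent and proportional, with floor $\rho=1/z$ and quality $\theta=z\lambda\omega$. The cutoffs (2) are Safronov's cutoffs multiplied by the common factor $z\lambda$.

## 3 The single agent case

### 3.1 Two symmetric arms

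Define

$$c(\rho)=\rho+(1-\rho)\,e^{-1/(1-\rho)} .$$

**Theorem 1**

1. *For every arm, $\theta_1^*\le\theta^*$.*
2. *If experience is lasting and the arm has floor $\rho$, then $\theta_1^*\ge c(\rho)\,\theta^*$. In particular, $\theta_1^*\ge\theta^*/e$.*
3. *If, in addition, experience is independent, or proportional with floor $\rho$, then $\theta_1^*\ge\theta^*/(2-\rho)$. In particular, $\theta_1^*\ge\theta^*/2$.*
4. *For every $\rho\in[0,1)$ the constants in parts 2 and 3 are the best possible. This is so even if experience is a single observed jump and the first Poisson prize reveals the type.*

The intuition for part 3 is the following. Experience is an investment, paid for by earning less than $\theta$ early on. An agent with a safe alternative $x$ quits only when he expects the quality to be at most $x$. So the investment he abandons is worth on average at most $\kappa x$ per unit of discounted time spent at the arm. It is as if the safe alternative were at most $(1+\kappa)x$.

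This reasoning fails when the arrival of experience depends on the type. Bad news may then come exactly when the good type has accumulated the most experience. For part 2 the agent protects himself with a deadline. He follows the benchmark rule until the deadline, and if he has not quit by then he stays forever. A suitably random deadline works against every benchmark rule.

The proof compares the arms at every safe payoff $x\ge0$. For $a>0$ let

$$W(x)=\sup_\tau E[P(\tau)-xU(\tau)],\qquad W_a(x)=\sup_\tau E[(a\theta-x)U(\tau)].$$

These are the net values of the arm and of the benchmark with payoffs scaled by $a$. Both are nonnegative, since a rule can be arbitrarily short.

**Lemma 2** *One always has $W\le W_1$. Under the assumptions of part 2, $W\ge W_{c(\rho)}$. Under those of part 3, $W\ge W_{1/(2-\rho)}$.*

**Proof of Theorem 1**

By (2), $\theta_1^*=\inf\{x:W(x)=0\}$ and $a\theta^*=\inf\{x:W_a(x)=0\}$, with $\inf\emptyset=\infty$. Hence Lemma 2 gives parts 1–3. The lemma and part 4 are proved in the appendix. ∎

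Safronov's conjecture on gradual accumulation also concerns an agent who has already gained some experience at the known arm. It holds for lasting experience.

**Corollary 1** *Let experience be lasting. Suppose the agent has pulled arm $i$ for time $t$, knows its type, and has not tried arm $j$. Whatever experience he has accumulated, he switches to $j$ only if $\theta_i\le\theta_1^*$, and hence only if $\theta_i\le\theta^*$.*

**Proof**

Pulling arm $i$ forever yields $C_t\ge\theta_i$, so its current index is at least $\theta_i$. ∎

In the original model the worst case can be found for each value of the parameters.

**Theorem 2** *Consider the original model, and let*

$$K=1+\frac{m-1}{m}\cdot\frac{\mu}{r+\mu}\cdot\frac{\lambda}{r+\lambda+\mu}.$$

1. *As the prior ranges over distributions on $[0,\infty)$ with finite positive mean, $\theta^*/\theta_1^*$ takes exactly the values in $[1,K)$. It exceeds $1$ for every nondegenerate prior on $(0,\infty)$.*
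2. *Vary $\mu$ and $m$ with $z$, $r$ and $\lambda$ fixed. For every such prior, $\theta_1^*$ is quasi-convex in $\mu$ and tends to $\theta^*$ as $\mu\to0$ and as $\mu\to\infty$. The bound $K$ is largest at $\mu=\sqrt{(1-1/z)\,r(r+\lambda)}$.*

For example, if experience doubles payoffs and $\mu=\lambda=r$, then $K=13/12$. The ratio comes close to $2$ only if the gain is large, experience is fast relative to discounting, and information is faster still.

For the proof put $\rho=1/z$, $k=m/z$ and $d=k-1=\kappa r/\mu$. The flow is $\rho\theta$ before experience and $k\theta$ after it. Define

$$G(x)=r(E\theta-x)+\lambda E(\theta-x)^+,\qquad L(x)=E\min\{d\theta,(x-\theta)^+\},\qquad \Lambda=\frac{\lambda\mu}{r+\lambda+\mu}.$$

The appendix derives the following form of Safronov's indifference conditions.

**Lemma 3** *The functions $G$ and $G-\Lambda L$ are continuous and strictly decreasing. Their roots are $\theta^*$ and $\theta_1^*$, respectively.*

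**Proof of Theorem 2**

Substitution gives

$$K-1=\frac{\Lambda d}{rk}=\frac{\kappa\lambda\mu}{(r+\lambda+\mu)(\mu+\kappa r)}.\tag{4}$$

For $x>0$ one has $\min\{d\theta,(x-\theta)^+\}\le xd/k$, with equality only at $\theta=x/k$. The slope of $G$ is at most $-r$, and $0<E\theta\le\theta_1^*\le\theta^*$. Therefore

$$r(\theta^*-\theta_1^*)\le G(\theta_1^*)=\Lambda L(\theta_1^*)\le\Lambda\theta_1^*d/k .$$

The last inequality is strict unless $\theta$ is constant, and in that case both cutoffs equal $\theta$. So the ratio lies in $[1,K)$. For a nondegenerate prior on $(0,\infty)$, the inequality $\theta^*\ge E\theta$ gives $L(\theta^*)>0$, and so $\theta_1^*<\theta^*$.

Next let $\theta=1/k$ with probability $1-p$ and $\theta=H$ with probability $p$, where $H>1$ solves

$$(r+\lambda)p(H-1)=(r+\Lambda)(1-p)d/k .$$

Then $G(1)=\Lambda(1-p)d/k=\Lambda L(1)$, so $\theta_1^*=1$. On $[1,H]$ the slope of $G$ is $-(r+\lambda p)$, and $G(H)<0$. Hence

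$$\theta^*=1+\frac{\Lambda(1-p)d}{k(r+\lambda p)} .$$

As $p$ runs over $(0,1)$, this covers $(1,K)$. Part 1 follows.

For part 2, fixing $z$ fixes $\kappa$ and the law of $\theta$. By Lemma 3, $\theta_1^*\le x$ if and only if

$$G(x)\Big(1+\frac{r+\lambda}{\mu}\Big)\le\lambda E\min\Big\{\frac{\kappa r\theta}{\mu},(x-\theta)^+\Big\}.$$

The left side is affine in $1/\mu$ and the right side is concave in $1/\mu$. So the values of $\mu$ that satisfy the inequality form an interval, which is quasi-convexity. By (4), $K\to1$ at both extremes of $\mu$, which gives the limits. Also by (4), $K$ is largest where $\mu+\kappa r(r+\lambda)/\mu$ is smallest. ∎

The supremum is still $K$ if the prior must have a density on a bounded interval, as in Safronov (2014). Adding small positive uniform noise to the two-point priors above changes $G$ and $L$, and hence both roots, arbitrarily little.

### 3.2 The value of $I$ arms

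Now take $I$ independent arms, not necessarily alike. Let $V$ be the optimal expected discounted payoff, multiplied by $r$. As usual in continuous time, the agent may share his time among arms. Let $V^*$ be the corresponding value when every arm is replaced by its benchmark.

**Theorem 3** *One always has $V\le V^*$. If every arm satisfies the assumptions of part 2 of Theorem 1 with floor $\rho$, then $V\ge c(\rho)V^*$. If every arm satisfies those of part 3, then $V\ge V^*/(2-\rho)$. No larger constants are valid for all $I$.*

**Proof**

I use Whittle's formula (Whittle 1980; in continuous time, El Karoui and Karatzas 1994, Bank and Küchler 2007). For arms with independent filtrations satisfying the usual conditions, and nonnegative progressively measurable flows with finite expected discounted totals,

$$V=\int_0^\infty\Big(1-\prod_{i=1}^I Ee^{-r\tau_i(x)}\Big)dx,\tag{5}$$

where $\tau_i(x)$ is an optimal time to leave arm $i$ for a safe payoff $x$. The formula applies after augmenting the filtrations and replacing the flows by their optional projections. Neither step changes the net value $W^i$ of arm $i$.

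The function $W^i$ is convex, with slopes in $[-1,0]$. It tends to $0$, because $W^i(x)\le E\int_0^\infty re^{-rt}(R^i_t-x)^+dt$. So one plus its right derivative is the distribution function of a random variable $Q_i\ge0$, and $W^i(x)=E(Q_i-x)^+$.

The number $-EU(\tau_i(x))$ is a subgradient of $W^i$ at $x$. Hence $Ee^{-r\tau_i(x)}=\Pr(Q_i\le x)$ for almost every $x$. Taking the $Q_i$ independent, (5) becomes

$$V=E\max_iQ_i=E\big[Q_{-i}+W^i(Q_{-i})\big],$$

where $Q_{-i}$ is the maximum of the other variables, or $0$ if there are none.

Thus replacing an arm by one with a pointwise larger net value weakly raises $V$. Apply Lemma 2 to one arm at a time. Benchmark arms scaled by $a$ have value $aV^*$, so the three inequalities follow.

For $I$ independent copies of one arm, $V$ tends to the essential supremum of $Q_1$ as $I\to\infty$. This is $\theta_1^*$. Likewise $V^*\to\theta^*$. Part 4 of Theorem 1 now gives the last claim. ∎

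### 3.3 Alternative information structures

Safronov (2014, part 3.3) notes an exception to his theorem. If experience makes prizes more frequent, it also speeds up learning, and the agent may experiment more. This does not contradict Theorem 1, because his benchmark then has slower information. The next result restores his conclusion once the benchmark is given the equivalent constant prize rate.

Let prizes of value $\omega$ arrive with intensity $\lambda M_t$ relative to the history $(\mathcal G_t)$ of experience and prize dates. This history is independent of $\omega$. The agent observes it, and he learns $\omega$ at the first prize. Let $g\in(0,\infty)$ be the Gittins index of the flow $M$ under $(\mathcal G_t)$. For a single exponential jump from $1$ to $m$, $g=z$. The quality is $\theta=\lambda g\omega$, the same as for an arm with no experience and constant prize rate $\lambda g$.

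**Proposition 1** *In this setting $\theta_1^*\le\theta^*\le\hat\theta$, where $\hat\theta$ is the cutoff of the arm with no experience and constant prize rate $\lambda g$.*

The proof is in the appendix.

The second structure is one in which the agent may learn that he will never become experienced. Experience is then not lasting, and the lower bounds fail.

**Proposition 2** *Among arms with independent experience and nondecreasing payoff paths, $\theta_1^*/\theta^*$ can be arbitrarily small.*

**Proof**

Fix $u\in(0,1)$ and let $U(t_0)=u$. Let $\omega$ and $\xi$ be independent, each equal to $1$ with probability $u$ and to $0$ otherwise. Both are revealed at $t_0$, and nothing is learned earlier. The flow is $0$ before $t_0$ and $\omega\xi$ afterwards.

The quality is $\theta=g\omega$ for some constant $g$. Quitting at $t_0$ unless $\xi=1$ has $EU\le2u$, so $g\ge(1-u)/2$. In the benchmark, quitting at $t_0$ unless $\omega=1$ gives $\theta^*\ge g/2\ge(1-u)/4$.

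On the actual arm, any rule that earns anything lasts until $t_0$, so it has $EU\ge u$. It earns at most $u^2(1-u)$. Hence $\theta_1^*\le u(1-u)\le4u\,\theta^*$. ∎

The example also shows why Corollary 1 assumes lasting experience. An agent who observes $\xi=0$ leaves the arm whatever its type.

## 4 Conclusion

With information held fixed, the prospect of experience never raises the cutoff for experimentation. With nonnegative payoffs and lasting experience, it lowers the cutoff, and the value of a bandit with independent arms, by a factor of at most $e$. The factor is at most $2$ when experience is also independent or proportional. The larger constant is approached when the arrival of experience is itself news about the arm.

Theorem 3 is sharp as the number of arms grows, and I do not determine the best constant for a fixed number of arms. The results also do not cover the congestion model in the second half of Safronov (2014), where an arm changes while the agent is away from it.

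## 5 References

Arlotto, A., S. E. Chick and N. Gans (2014). Optimal hiring and retention policies for heterogeneous workers who learn. *Management Science* 60, 110–129.

Bank, P. and C. Küchler (2007). On Gittins' index theorem in continuous time. *Stochastic Processes and their Applications* 117, 1357–1371.

Brown, D. B., J. E. Smith and P. Sun (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58, 785–801.

Chawla, S., D. Christou, A. Harlev and Z. Scully (2024). Combinatorial selection with costly information. arXiv:2412.03860.

El Karoui, N. and I. Karatzas (1994). Dynamic allocation problems in continuous time. *Annals of Applied Probability* 4, 255–286.

Fryer, R. and P. Harms (2018). Two-armed restless bandits with imperfect information: stochastic control and indexability. *Mathematics of Operations Research* 43, 399–427.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41, 148–177.

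Jovanovic, B. and Y. Nyarko (1996). Learning by doing and the choice of technology. *Econometrica* 64, 1299–1310.

Karlin, A. R., M. S. Manasse, L. A. McGeoch and S. Owicki (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11, 542–571.

Safronov, M. (2014). Obtaining experience in a multi-armed bandit. Working paper, Northwestern University.

Safronov, M. (2016). Experimentation and learning-by-doing. Working paper, University of Cambridge.

Scully, Z. and L. Doval (2024). Local hedging approximately solves Pandora's box problems with nonobligatory inspection. Preprint.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42, 143–149.

## 6 Appendix

### 6.1 Proofs for Theorem 1

**Proof of Lemma 1**

Let $\tau$ be a rule of $(\mathcal H_t)$. Terms containing $e^{-r\tau}$ are zero when $\tau=\infty$. Summing over the values of $\tau$ gives $E[P(\infty)-P(\tau)\mid\omega]=E[e^{-r\tau}C_\tau\mid\omega]$. Since $E[P(\infty)\mid\omega]=C_0$,

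$$E[P(\tau)\mid\omega]=C_0\,E[U(\tau)\mid\omega]-E[e^{-r\tau}(C_\tau-C_0)\mid\omega].\tag{6}$$

The rule $\tau=\infty$ shows that $\theta\ge C_0$. If experience is lasting, (6) shows that $\theta\le C_0$, and (3) follows by taking expectations.

If experience is not lasting, the event $\{C_t<C_0\}$ has positive probability for some $t>0$. Stop at $t$ on this event and never stop otherwise. Then (6) gives $\theta>C_0$ with positive probability. ∎

**Proof of Lemma 2**

**1. The upper bound.** A rule of $(\mathcal F_t)$ is also a rule of $(\mathcal H_t)$. Taking expectations in (1) gives $EP(\tau)\le E[\theta U(\tau)]$. Hence $W\le W_1$.

**2. Lasting experience.** Put $\delta=e^{-1/\kappa}$, so that $c=c(\rho)=\rho+\kappa\delta$. Fix a rule $\tau$ and write $U=U(\tau)$.

For $\nu\in(0,1)$ define the deadline $v$ by $1-e^{-rv}=\nu$. Let $\sigma_\nu=\tau$ if $\tau\le v$, and $\sigma_\nu=\infty$ otherwise. This is a rule, and

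$$U(\sigma_\nu)=\min\{U,\nu\}+(1-\nu)\mathbf 1_{U>\nu}.$$

Using the floor before the deadline and $C_v\ge\theta$ at the deadline,

$$EP(\sigma_\nu)=EP(\tau\wedge v)+E[e^{-rv}C_v\mathbf 1_{\tau>v}]\ \ge\ E\big[\theta\big(\rho\min\{U,\nu\}+(1-\nu)\mathbf 1_{U>\nu}\big)\big].$$

Integrate the inequality $W(x)\ge E[P(\sigma_\nu)-xU(\sigma_\nu)]$ over $\nu\in(0,1-\delta)$ with weight $(1-\nu)^{-2}$. The total weight is $1/\delta-1$, so

$$(1/\delta-1)\,W(x)\ge E[\theta A(U)-xB(U)],\tag{7}$$

where

$$B(u)=\int_0^{1-\delta}\frac{u\mathbf 1_{u\le\nu}+\mathbf 1_{u>\nu}}{(1-\nu)^2}\,d\nu,\qquad A(u)=B(u)-\kappa\int_0^{1-\delta}\frac{\min\{u,\nu\}}{(1-\nu)^2}\,d\nu .$$

I claim that $B(u)\le u/\delta$ and $A(u)\ge cu/\delta$ for all $u\in[0,1]$.

If $u\le1-\delta$, then

$$B(u)=u\Big(\frac1\delta-\frac1{1-u}\Big)+\Big(\frac1{1-u}-1\Big)=\frac u\delta .$$

Since $\min\{u,\nu\}\le u$, one also has $A(u)\ge u/\delta-\kappa u(1/\delta-1)=cu/\delta$.

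If $u>1-\delta$, then $B(u)=1/\delta-1\le u/\delta$. Moreover,

$$\int_0^{1-\delta}\frac{\nu\,d\nu}{(1-\nu)^2}=\frac1\delta-1-\ln\frac1\delta=\frac1\delta-1-\frac1\kappa .$$

So $A(u)=\rho(1/\delta-1)+1=c/\delta\ge cu/\delta$. This proves the claim.

Now (7) gives $(1-\delta)W(x)\ge E[(c\theta-x)U(\tau)]$ for every $\tau$. Since $W\ge0$, it follows that $W\ge W_c$.

**3. Independent or proportional experience.** In the independent case, the supremum defining $W_a$ can be restricted to rules that depend only on the signals. Indeed, fixing the path $\xi$ turns any rule into such a rule. By Fubini's theorem, the benchmark payoff of the original rule is an average of the payoffs of these rules.

Fix a rule $\tau$, depending only on the signals in the independent case. Let $Y=E[\theta\mid\mathcal F_\tau]$ and $J=\{\tau<\infty,\ Y\le x\}$. Let $\sigma=\tau$ on $J$ and $\sigma=\infty$ off $J$. Then $\sigma$ is a rule, and

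$$E[(\theta-x)U(\sigma)]-E[(\theta-x)U(\tau)]=E[e^{-r\tau}(Y-x)^+]\ge0.\tag{8}$$

The key estimate is

$$ED(\sigma)\le\kappa x\,EU(\tau).\tag{9}$$

In the independent case, $P(\infty)$ is a function of $\omega$ and $\xi$. Its expectation given the type and all the signals is therefore $C_0=\theta$. The event $J$ depends only on the signals, so $E[(\theta-P(\infty))\mathbf 1_{J^c}]=0$. By (3) and the floor,

$$ED(\sigma)=E[(\theta U(\tau)-P(\tau))\mathbf 1_J]\le\kappa E[\theta U(\tau)\mathbf 1_J]=\kappa E[YU(\tau)\mathbf 1_J]\le\kappa x\,EU(\tau).$$

In the proportional case, $C_t=\theta Z_t$, where $Z_t\ge1$ is $\mathcal F_t$-measurable. Hence

$$ED(\sigma)=E[e^{-r\tau}Y(Z_\tau-1)\mathbf 1_J]\le x\,E[e^{-r\tau}(Z_\tau-1)].$$

Since $Z_0=1$, the last expectation equals $E[U(\tau)-\int_0^\tau re^{-rt}M_t\,dt]$, which is at most $\kappa EU(\tau)$. This proves (9) in both cases.

Combining (3), (8) and (9),

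$$W(x)\ge E[(\theta-x)U(\sigma)]-ED(\sigma)\ge(1+\kappa)\,E\Big[\Big(\frac{\theta}{1+\kappa}-x\Big)U(\tau)\Big].$$

Taking the supremum over $\tau$ gives $W\ge(1+\kappa)W_{1/(1+\kappa)}\ge W_{1/(2-\rho)}$. ∎

**Proof of part 4 of Theorem 1**

**1. The constant $1/(2-\rho)$.** For $\rho>0$ take the original model with $z=1/\rho$ and $\lambda=\mu^2$, and let $\mu\to\infty$. By (4), $K\to1+\kappa=2-\rho$. By Theorem 2, whose proof does not use part 4, the ratio $\theta^*/\theta_1^*$ comes arbitrarily close to $K$. For $\rho=0$, let $z\to\infty$ as well.

**2. The constant $c(\rho)$.** Rescale time so that $r=1$, and fix $\varepsilon\in(0,1)$. The arm is good with probability $\varepsilon$. Put $\theta=1/\varepsilon$ for a good arm and $\theta=0$ for a bad one, so that $E\theta=1$.

Experience arrives at an observed time $S$. For a good arm $S$ is exponential with rate $\varepsilon$. For a bad arm $S$ is uniform on $[0,1/\kappa]$. The flow is $\rho\theta$ before $S$ and $(1+\kappa/\varepsilon)\theta$ afterwards. It is paid in prizes arriving at an independent Poisson rate $\varepsilon$, and the type is revealed at the first prize date $T$.

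Before $S$,

$$C_t=\theta\,\frac{\rho+\varepsilon(1+\kappa/\varepsilon)}{1+\varepsilon}=\theta,$$

and after $S$, $C_t\ge\theta$. So experience is lasting, $\theta$ is the quality, and the floor is $\rho$.

In the benchmark, quit at $S$ if $S\le1/\kappa$, and never quit otherwise. Then $E[\theta U]\ge e^{-\varepsilon/\kappa}$, and

$$EU\le\varepsilon+\kappa\int_0^{1/\kappa}(1-e^{-s})\,ds=\varepsilon+c(\rho).$$

Therefore

$$\theta^*\ge\frac{e^{-\varepsilon/\kappa}}{c(\rho)+\varepsilon}.\tag{10}$$

For the actual arm put $a=1+\varepsilon$ and $x=a(1+\varepsilon/\kappa)/(1-\varepsilon)$. I show that $W(x)=0$. Nothing is observed before $S\wedge T$. So every rule has a deterministic date $t\in(0,\infty]$ at which it quits if neither event has occurred. Let $b=\min\{t,1/\kappa\}$. The net payoff $E[P-xU]$ of the rule has four parts.

(a) *Before $b\wedge S\wedge T$.* Count the cost $x$ only for the bad arm, and use $x(1-\varepsilon)\ge a$. This part is at most

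$$\int_0^be^{-as}\big[\rho-a(1-\kappa s)\big]ds .$$

(b) *After $T$, when $T<b\wedge S$.* Given the type, the net continuation payoff is at most $\theta$. Since $E\theta=1$, this part is at most $\int_0^b\varepsilon e^{-as}ds$.

(c) *After $S$, when $S<b\wedge T$.* By Bayes' rule the arm is good with probability at most $\varepsilon^2/((1-\varepsilon)\kappa)$. The flow is now constant, and its expectation $y$ satisfies

$$y\le\frac{\varepsilon+\kappa}{(1-\varepsilon)\kappa}=\frac xa .$$

Until $T$ the net expected flow is $y-x$. The date $T$ arrives at rate $\varepsilon$ and brings an expected net continuation payoff of at most $y$. Since $y-x+\varepsilon y\le0$, this part is at most $0$.

(d) *After $b$, when $b<S\wedge T$.* This part is $0$ if $t\le1/\kappa$. Otherwise $b=1/\kappa$, and it is at most $e^{-b}E[\theta\mathbf 1_{T>b}]=e^{-ab}$. In either case it is at most

$$\kappa be^{-ab}=\int_0^be^{-as}(\kappa-a\kappa s)\,ds .$$

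The four bounds add up to $\int_0^be^{-as}(\rho+\varepsilon+\kappa-a)\,ds=0$. Hence $W(x)=0$ and $\theta_1^*\le x$. As $\varepsilon\to0$, $x\to1$. Together with (10), this gives $\limsup\theta_1^*/\theta^*\le c(\rho)$. ∎

### 6.2 Proofs for the models with prizes

**Proof of Lemma 3**

Fix $x\ge0$ and work backwards. Once the type is known, the net value is $(k\theta-x)^+$ for an experienced agent. For an inexperienced agent it is $(\theta-x)^+$: inequality (1) gives this as an upper bound, and pulling forever or quitting attains it.

In the two uninformed states, expected flows and transition rates are constant. The payoff from planning to quit after a further time $t$ in such a state is therefore a constant times $1-e^{-qt}$, for some $q>0$. So it is optimal either to quit at once or to wait for the state to change.

In the benchmark the same argument gives the net value $G(x)^+/(r+\lambda)$. Clearly $G$ is continuous and strictly decreasing, so $\theta^*$ is its root.

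An experienced but uninformed agent has net value $G_k(x)^+/(r+\lambda)$, where

$$G_k(x)=r(kE\theta-x)+\lambda E(k\theta-x)^+ .$$

For $x\le\theta^*$ one has $G_k(x)\ge G(x)\ge0$. For such $x$, therefore, $W(x)=\Psi(x)^+/(r+\lambda+\mu)$, where

$$\Psi(x)=r(\rho E\theta-x)+\lambda E(\theta-x)^++\frac{\mu}{r+\lambda}\,G_k(x).$$

The function $\Psi$ is continuous and strictly decreasing on $[0,\infty)$, and $\Psi(0)>0$. The identity

$$(k\theta-x)^+=(\theta-x)^++d\theta-\min\{d\theta,(x-\theta)^+\}$$

gives $G_k=G+(r+\lambda)d\,E\theta-\lambda L$. Since $\mu d=r\kappa$,

$$\Psi=\frac{r+\lambda+\mu}{r+\lambda}\,(G-\Lambda L).$$

So $G-\Lambda L$ is continuous and strictly decreasing. Because $\Psi(\theta^*)\le0$, its root lies in $(0,\theta^*]$, where the formula for $W$ applies. This root is therefore $\theta_1^*$. ∎

**Proof of Proposition 1**

The first inequality is part 1 of Theorem 1. For the second, let $T$ be the date of the first prize, let $\tau$ be a rule, and put $\tau'=\tau\wedge T$. On $\{T>t\}$ the agent knows only $\mathcal G_t$, so $\{\tau'>t\}\in\mathcal G_t$. Thus $\tau'$ is a stopping time of $(\mathcal G_t)$, and $(\tau',T)$ is independent of $\theta$.

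By the definitions of the intensity and of $g$,

$$E[e^{-rT}\mathbf 1_{T\le\tau'}]=\lambda E\int_0^{\tau'}e^{-rt}M_t\,dt\le\frac{\lambda g}{r}\,EU(\tau').$$

Also $0\le U(\tau)-U(\tau')\le e^{-rT}\mathbf 1_{T\le\tau'}$. Therefore

$$\begin{aligned}E[(\theta-x)U(\tau)]&\le(E\theta-x)\,EU(\tau')+E(\theta-x)^+\,E[e^{-rT}\mathbf 1_{T\le\tau'}]\\&\le\frac{EU(\tau')}{r}\Big[r(E\theta-x)+\lambda g\,E(\theta-x)^+\Big].\end{aligned}$$

The bracket is the function $G$ with prize rate $\lambda g$. By Lemma 3 it vanishes at $x=\hat\theta$. Hence $W_1(\hat\theta)=0$ and $\theta^*\le\hat\theta$. ∎
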